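# Sharp and Dimension-Free Bounds on the Derivatives of Multivariate Normal Log-Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact upper envelope of the multivariate inverse Mills ratio, that is, of the gradient of the log-distribution function of a normal vector. For each individual covariance matrix, we show that the dimension can be replaced by the mean of a chi-bar-square distribution, and that the resulting additive term is optimal up to a factor of 2.3. This turns the linear growth bound of Dolgikh and Potanin into one with the best slope for every covariance matrix and the best worst-case constant. We also bound the derivatives of all orders with respect to the argument and the covariances, with universal constants and sharp growth exponents.

## 1 Introduction

Likelihoods of multivariate probit and sample selection models are built from the distribution function $F(x)$ of an $m$-variate normal vector $X\sim \mathrm N(0,\Sigma)$. Their asymptotic analysis requires bounds on the multivariate inverse Mills ratio $g(x)=\nabla_x\ln F(x)$.

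For $m=1$, such bounds go back to Birnbaum (1942) and Sampford (1953), and Pinelis (2015) treats higher derivatives. For $m>1$, Hashorva and Hüsler (2003) and Hashorva (2018) describe tail probabilities and truncated means asymptotically along rays. Dolgikh and Potanin (2026a, Lemma 6.2.1) prove the global inequality
$$\|g(x)\|\le C_m(\Sigma)\,(1+\|x\|).\tag{1}$$
Their recursively defined constant can grow at least factorially with $m$, and it diverges as a bivariate correlation tends to zero. Dolgikh and Potanin (2026b, Lemma 8) add sharp growth orders for second derivatives involving $\Sigma$, with constants that are bounded on compact sets of positive definite matrices.

The closest estimate from outside this literature is the radial comparison of Contador et al. (2026), which bounds the distance between the mean and the mode of a density. Applied to a truncated normal vector, it gives $\|g(x)\|_\Sigma\le d(x)+\chi_m$. Here $\|v\|_\Sigma^2=v\Sigma v^T$, $d(x)$ is the Mahalanobis distance from the origin to $\{y:y\le x\}$, and $\chi_m\sim\sqrt m$ is the mean of the chi distribution.

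Our main result is the inequality
$$d(x)\le\|g(x)\|_\Sigma\le\min\Big\{H_m(d(x)),\ \ d(x)+c_0\sqrt{\delta}\Big\},\qquad c_0=\frac{1+\sqrt5}{2},\tag{2}$$
where $\delta=\mathbb E\,d(X)^2\le m$ and
$$H_m(s)=s+\frac{\int_0^\infty r^{m}e^{-sr-r^2/2}\,dr}{\int_0^\infty r^{m-1}e^{-sr-r^2/2}\,dr}.$$
The first upper bound is the best possible for every $m$ and every value of $d(x)$. It is strictly smaller than $d(x)+\chi_m$ when $d(x)>0$. The second does not involve the dimension, and its additive term is optimal for every $\Sigma$ up to a factor of 2.3.

From (2) we obtain the optimal slope in (1) and the optimal worst-case constant. We also show that the dimension cannot be removed if one approximates the vector $g(x)$ through the mode: the largest error is at least $\sqrt m/8$ for every $\Sigma$. Finally, we extend the second-order bounds of Dolgikh and Potanin (2026b) to all orders.

The text is arranged as follows. Section 2 fixes the notation. Section 3 compares the new constants with those in (1). Section 4 collects auxiliary results and formulas for the derivatives. Section 5 contains the bounds and their proofs.

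## 2 Multivariate normal distribution

Vectors are rows, and inequalities between them are componentwise. The covariance matrix $\Sigma$ is positive definite. The mean is zero; for a general mean $\mu$, read $x-\mu$ in place of $x$. We write $F(x)=F(x;\Sigma)=\mathbb P(X\le x)$. Since $F$ is increasing, $g(x)\ge0$.

The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the order of symmetric matrices. The vector $x^-$ has components $\max(-x_i,0)$. The letter $G$ denotes a standard normal vector.

Consider the quadratic program
$$d(x)=\min_{y\le x}\|y\|_{\Sigma^{-1}}.$$
Its solution is $y=-\lambda\Sigma$, where $\lambda=\lambda(x)$ is the unique vector satisfying the Kuhn–Tucker conditions
$$\lambda\ge0,\qquad x+\lambda\Sigma\ge0,\qquad\langle\lambda,x+\lambda\Sigma\rangle=0.\tag{3}$$
In particular,
$$d(x)^2=\|\lambda\|_\Sigma^2=-\langle\lambda,x\rangle.\tag{4}$$

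We use two characteristics of $\Sigma$:
$$\kappa=\min\{v\Sigma v^T:\ v\ge0,\ \|v\|=1\},\qquad\delta=\mathbb E\,d(X)^2.$$
The number $\kappa$ is at least the smallest eigenvalue of $\Sigma$. It equals $\min_i\Sigma_{ii}$ if all covariances are nonnegative. By (4), $d(x)^2\le\|\lambda\|\,\|x^-\|\le d(x)\|x^-\|/\sqrt\kappa$, so
$$d(x)\le\|x^-\|/\sqrt\kappa.\tag{5}$$

The variable $d(X)^2$ has the chi-bar-square distribution of Kudô (1963). Its mean $\delta$ is the statistical dimension of a cone in the sense of Amelunxen et al. (2014). We have $\delta\le\mathbb E\|X\|^2_{\Sigma^{-1}}=m$, and $\delta=m/2$ for independent components.

For $s\ge0$, let $R_s$ have density proportional to $r^{m-1}e^{-sr-r^2/2}$ on $(0,\infty)$. Then
$$H_m(s)=s+\mathbb ER_s,\qquad\chi_m=H_m(0)=\sqrt2\,\frac{\Gamma((m+1)/2)}{\Gamma(m/2)}.$$
The function $H_1(s)=\phi(s)/\Phi(-s)$ is the usual inverse Mills ratio. Finally, $C^*(\Sigma)$ denotes the smallest constant for which (1) holds for all $x$.

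## 3 Examples

Theorem 5.3.1 below gives
$$\frac1\kappa\le C^*(\Sigma)\le\max\Big\{\frac1\kappa,\ \frac{\min(\chi_m,c_0\sqrt\delta)}{\sqrt\kappa}\Big\}.\tag{6}$$

### 3.1 Bivariate probabilities

Take unit variances and a correlation $\rho\in(0,1)$. The recursion of Dolgikh and Potanin (2026a) yields
$$C_2(\Sigma)=4\cdot2^{1.5(1-\rho)/\rho}\Big(1+\frac{\rho}{(1-\rho)\ln2}\Big),$$
with the following approximate values.

| $\rho$ | 0.01 | 0.1 | 0.5 | 0.99 |
|---|---|---|---|---|
| $C_2(\Sigma)$ | $2\times10^{45}$ | $5.4\times10^4$ | 27.6 | 581 |

Since $\kappa=1$, inequality (6) gives $1\le C^*(\Sigma)\le\sqrt{\pi/2}<1.26$ for all these correlations.

### 3.2 High-dimensional probabilities

Suppose that all elements of $\Sigma$ are at least $\rho>0$. Then $\|\lambda\|_\Sigma\ge\sqrt\rho\sum_i\lambda_i$, and (4) gives $d(x)\le\max_i|x_i|/\sqrt\rho$.

If the variances equal one, then
$$\mathbb E\max_iX_i^2\le\int_0^\infty\min(1,me^{-s/2})\,ds=2+2\ln m.$$
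Hence $C^*(\Sigma)\le2.3\sqrt{(1+\ln m)/\rho}$. For comparison, let all correlations equal $1/2$. The step of the recursion from dimension $n-1$ to dimension $n$ multiplies the constant by at least $n(n-1)/(m-n+2)$. Therefore $C_m(\Sigma)\ge(m-1)!$.

If $X$ consists of the values of a Brownian motion at $m$ distinct times in $[1,2]$, then $\kappa\ge1$, and Doob's inequality gives $\delta\le8$. By (2) and (5), $\|g(x)\|\le\|x^-\|+4.6$ for any number of observation times.

## 4 Formulas for the derivatives

### 4.1 Useful results on Gaussian measures

We rely on four published results.

**Hargé's inequality** (Hargé, 2004). If $Z$ has a log-concave density with respect to the law of $G$, then $\mathbb E\psi(Z-\mathbb EZ)\le\mathbb E\psi(G)$ for every convex $\psi$. In particular, $\mathrm{Cov}(Z)\preceq I$.

**Caffarelli's theorem** (Caffarelli, 2000; Chewi and Pooladian, 2022, Theorem 1 and Assumption 1). Let $e^{-U_1}$ be a probability density on $\mathbb R^n$, and let $e^{-U_2}$ be one on an open convex set. Suppose that $U_1,U_2$ are smooth, $\nabla^2U_1\preceq\beta I$ and $\nabla^2U_2\succeq\alpha I$ with $\alpha>0$. Then the Brenier map, which is the gradient of a convex function carrying the first distribution to the second, is $\sqrt{\beta/\alpha}$-Lipschitz.

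**Pisier's inequality** (Pisier, 1986, Theorem 2.2). If $h$ is locally Lipschitz with $h(G)$ integrable, $\psi$ is convex, and $G'$ is an independent copy of $G$, then
$$\mathbb E\psi\big(h(G)-\mathbb Eh(G)\big)\le\mathbb E\psi\big(\tfrac\pi2\langle\nabla h(G),G'\rangle\big).$$

**Urysohn's inequality** (see Pisier, 1989, Chapter 1). Let a compact convex set $D\subset\mathbb R^n$ have $\omega$ times the volume of the unit ball. Then the average of $\max_{y\in D}\langle\theta,y\rangle$ over unit vectors $\theta$ is at least $\omega^{1/n}$.

Two consequences of Hargé's inequality will be needed.

**Lemma 4.1.1.** *The function $H_m(s)$ is nondecreasing, and $H_m(s)-s$ is strictly decreasing. Moreover,*
$$H_m(s)=s+\frac m{H_{m+1}(s)},\qquad\mathbb E(s+R_s)^2=sH_m(s)+m,\qquad H_m(s)\le\frac{s+\sqrt{s^2+4m}}2.$$

**Proof of Lemma 4.1.1.** Differentiation gives $H_m'(s)=1-\mathrm{Var}(R_s)$, which lies in $[0,1)$ by Hargé's inequality.

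Put $Q_k=\int_0^\infty r^ke^{-sr-r^2/2}dr$. Integration by parts gives $Q_{m+1}+sQ_m=mQ_{m-1}$. Division by $Q_m$ proves the first identity. Division by $Q_{m-1}$ gives $\mathbb ER_s^2+s\mathbb ER_s=m$, which proves the second. Jensen's inequality then gives $H_m^2\le sH_m+m$, and the last claim follows. $\square$

The first identity is the recursion of Laplace's continued fraction. For $m=1$, the last inequality is that of Birnbaum (1942).

**Lemma 4.1.2.** *Let $K\subset\mathbb R^n$ be closed and convex with nonempty interior. Let $Z$ be distributed as $G$ given $G\in K$. Then*
$$\mathbb E\,\mathrm{dist}(G,K)^2\le2\|\mathbb EZ\|^2+n-\mathbb E\|Z\|^2.$$

**Proof of Lemma 4.1.2.** The function
$$\psi(w)=\|w\|^2-\mathrm{dist}(w,K)^2=\sup_{y\in K}\big(2\langle w,y\rangle-\|y\|^2\big)$$
is convex. Apply Hargé's inequality, and then take $y=Z$ in the supremum:
$$n-\mathbb E\,\mathrm{dist}(G,K)^2\ge\mathbb E\psi(Z-\mathbb EZ)\ge\mathbb E\|Z\|^2-2\|\mathbb EZ\|^2.\qquad\square$$

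### 4.2 Cumulative distribution function

Here we express the derivatives through moments of a truncated normal vector. Such relations are classical (Tallis, 1961). From now on,
$$K_x=\{z:z\Sigma^{1/2}\le x\},\qquad Z\sim(G\mid G\in K_x),\qquad b=\mathbb EZ,$$
and $p$ is the point of $K_x$ nearest to the origin. Let $\nabla_\Sigma\ln F$ be the symmetric matrix such that the derivative of $\ln F(x;\Sigma+tA)$ at $t=0$ is $\mathrm{tr}(A\,\nabla_\Sigma\ln F)$ for all symmetric $A$.

**Lemma 4.2.1.** *We have*
$$b=-g(x)\Sigma^{1/2},\qquad p=-\lambda(x)\Sigma^{1/2},\qquad\delta=\mathbb E\,\mathrm{dist}(G,K_0)^2,\tag{7}$$
$$\mathbb E\|Z\|^2=m-\langle g(x),x\rangle,\qquad2\,\Sigma^{1/2}(\nabla_\Sigma\ln F)\Sigma^{1/2}=\mathbb E(Z^TZ)-I.\tag{8}$$
*If $x=-\lambda\Sigma$ with $\lambda\ge0$, then $\lambda(x)=\lambda$ and*
$$g(x)=\lambda+(\mathbb EY)\Sigma^{-1},\tag{9}$$
*where $Y$ has density proportional to $\exp\big(-\langle\lambda,y\rangle-\frac12\|y\|^2_{\Sigma^{-1}}\big)$ on $\{y\ge0\}$.*

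**Proof of Lemma 4.2.1.** Let $\phi$ be the density of $G$. For $u\in\mathbb R^m$ and $t>0$,
$$F(x+u)=\int_{K_x}\phi(z+u\Sigma^{-1/2})\,dz,\qquad F(tx)=t^m\int_{K_x}\phi(tz)\,dz.$$
Differentiation at $u=0$ and at $t=1$ gives the first formulas in (7) and (8).

The $\Sigma$-gradient of the normal log-density at $y$ is $\frac12(\Sigma^{-1}y^Ty\Sigma^{-1}-\Sigma^{-1})$. Averaging over $y=Z\Sigma^{1/2}$ gives the second formula in (8).

The formula for $p$ restates the definition of $\lambda(x)$. Since $K_x=x\Sigma^{-1/2}+K_0$, we have $d(x)=\mathrm{dist}(-x\Sigma^{-1/2},K_0)$, which gives the formula for $\delta$.

Finally, if $x=-\lambda\Sigma$ with $\lambda\ge0$, then (3) holds. The vector $Y=x-Z\Sigma^{1/2}$ has the stated density, and its mean is $(g(x)-\lambda)\Sigma$. $\square$

Thus $\|g\|_\Sigma=\|b\|$, $d=\|p\|$ and $\|g-\lambda\|_\Sigma=\|b-p\|$. We omit the argument $x$ when it is clear.

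## 5 Bounds

### 5.1 The exact envelope of the gradient

This section establishes the first upper bound in (2). We use polar coordinates around the mode, in the spirit of Contador et al. (2026), whose result contains the second claim of the next lemma. The additional step is a comparison of different rays by their distance from the origin. The symbol $\le_{st}$ denotes stochastic order.

**Lemma 5.1.1.** *We have $\|Z\|\le_{st}d+R_d$ and $\|Z-p\|\le_{st}R_0$. In particular, $\|g-\lambda\|_\Sigma\le\chi_m$.*

**Proof of Lemma 5.1.1.** Write $Z=p+R\theta$ with $R\ge0$ and $\|\theta\|=1$, and condition on $\theta$. Since $p$ is the nearest point of a convex set, $s=\langle p,\theta\rangle\in[0,d]$.

By convexity, the conditional law of $R$ is the law of $R_s$ restricted to an interval starting at zero. The density ratio of $R_s$ to $R_0$ is nonincreasing. Hence $R\le_{st}R_s\le_{st}R_0$, which proves the second claim and its consequence.

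Still conditionally on $\theta$,
$$\|Z\|^2=d^2+2sR+R^2\le_{st}d^2+U_s,\qquad U_s=2sR_s+R_s^2.$$
The density of $U_s$ at $w>0$ is proportional to
$$e^{-w/2}\,\frac{(q-s)^{m-1}}q,\qquad q=\sqrt{s^2+w}.$$
The logarithmic derivative of this expression with respect to $s$ is $-(m-1)/q-s/q^2$, which is nondecreasing in $w$. Integrating over the parameter from $s$ to $d$ shows that the density ratio of $U_d$ to $U_s$ is nondecreasing. Hence $U_s\le_{st}U_d$.

Since $d^2+U_d=(d+R_d)^2$, averaging over $\theta$ proves the first claim. $\square$

**Theorem 5.1.2.** *For all $\Sigma$ and $x$,*
$$d(x)\le\|g(x)\|_\Sigma\le H_m(d(x)).$$
*For every $m\ge1$ and $s\ge0$, the supremum of $\|g(x)\|_\Sigma$ over all pairs $(\Sigma,x)$ with $d(x)=s$ equals $H_m(s)$. Moreover, for every fixed $\Sigma$,*
$$\limsup_{d(x)\to\infty}\ d(x)\big(\|g(x)\|_\Sigma-d(x)\big)=m.\tag{10}$$

**Proof of Theorem 5.1.2.** Since $b\in K_x$, we have $\|b\|\ge d$. Lemma 5.1.1 gives $\|b\|\le\mathbb E\|Z\|\le H_m(d)$.

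To prove sharpness, let $e=(1,\dots,1)/\sqrt m$ and $L\ge\kappa_0>0$. Put
$$\Sigma_L=\kappa_0\,e^Te+L(I-e^Te),\qquad x=-s\sqrt{\kappa_0}\,e.\tag{11}$$
Then $\kappa=\kappa_0$, $\lambda=se/\sqrt{\kappa_0}$ and $d=s$. With $\tau(y)=\langle y,e\rangle/\sqrt{\kappa_0}$, the density of $Y$ in (9) is proportional to
$$\exp\Big(-s\tau(y)-\frac{\tau(y)^2}2-\frac{\|y-\langle y,e\rangle e\|^2}{2L}\Big).$$
The volume of $\{y\ge0:\tau(y)\le r\}$ is proportional to $r^m$. By monotone convergence, all moments of $\tau(Y)$ therefore tend to those of $R_s$ as $L\to\infty$. By permutation symmetry, $\mathbb EY$ is a multiple of $e$. Hence (9) gives
$$\|g\|_{\Sigma_L}=\sqrt{\kappa_0}\,\|g\|=s+\mathbb E\tau(Y)\longrightarrow H_m(s).\tag{12}$$

The upper bound in (10) follows from $H_m(s)\le s+m/s$. For the lower bound, fix $v$ with positive components and $\|v\|_\Sigma=1$. Take $x=-tv\Sigma$, so that $d=t$. By the Cauchy–Schwarz inequality and (9),
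$$\|g\|_\Sigma\ge g\Sigma v^T=t+\langle\mathbb EY,v\rangle.$$
The density of $tY$ is proportional to $\exp\big(-\langle v,y\rangle-\|y\|^2_{\Sigma^{-1}}/(2t^2)\big)$. Thus $t\,\mathbb EY_i\to1/v_i$ as $t\to\infty$, and $t\langle\mathbb EY,v\rangle\to m$. $\square$

### 5.2 A dimension-free bound on the gradient

We now replace $m$ by $\delta$. The proof compares the Brenier map onto the truncated distribution with the projection onto a cone.

**Theorem 5.2.1.** *For every $\Sigma$,*
$$\|g(x)\|_\Sigma\le d(x)+c_0\sqrt\delta\quad\text{for all }x,\qquad\|g(x)\|_\Sigma\ge\sqrt{\delta/2}\quad\text{for all }x\le0.$$
*Consequently,*
$$\sqrt{\delta/2}\le\sup_x\big(\|g(x)\|_\Sigma-d(x)\big)\le c_0\sqrt\delta.$$

**Proof of Theorem 5.2.1.** If $x\le0$, then $K_x\subset K_0$ and $\langle g,x\rangle\le0$. Lemma 4.1.2, (7) and (8) give
$$\delta\le\mathbb E\,\mathrm{dist}(G,K_x)^2\le2\|g\|_\Sigma^2+\langle g,x\rangle\le2\|g\|_\Sigma^2.$$
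Since $d(0)=0$, both lower bounds follow. For the upper bound, fix an arbitrary $x$.

*Step 1: the projection.* Let $\Pi$ be the Euclidean projection onto the cone $K_0$, and put $P(w)=p+\Pi(w)$. The map $P$ takes values in $K_x$, because $p+K_0\subset K_x$. It is the 1-Lipschitz gradient of a convex function. Its Jacobian $\Lambda$ is therefore symmetric, with $0\preceq\Lambda\preceq I$ almost everywhere.

Gaussian integration by parts and the orthogonality of $\Pi(G)$ and $G-\Pi(G)$ give
$$\mathbb E\,\mathrm{tr}(I-\Lambda(G))=\mathbb E\langle G,G-\Pi(G)\rangle=\mathbb E\|G-\Pi(G)\|^2=\delta.\tag{13}$$
By the triangle inequality,
$$\big(\mathbb E\|P(G)-G\|^2\big)^{1/2}\le d+\sqrt\delta.\tag{14}$$

*Step 2: the transport map.* Choose a smooth convex function $\eta$ with bounded second derivative, equal to zero on $(-\infty,0]$ and positive elsewhere. For $\ell>0$, put
$$V(z)=\ell\sum_{i=1}^m\eta\big((z\Sigma^{1/2}-x)_i\big).$$
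Let $\nu$ have density proportional to $e^{-V(z)-\|z\|^2/2}$. By dominated convergence, the mean of $\nu$ tends to $b$ as $\ell\to\infty$.

Let $T$ be the Brenier map from the law of $G$ to $\nu$. Its inverse is the Brenier map in the opposite direction. Caffarelli's theorem, applied to both maps, shows that $T$ is 1-Lipschitz and $T^{-1}$ is Lipschitz. Hence the Jacobian $J$ of $T$ is symmetric and satisfies $\varepsilon I\preceq J\preceq I$ almost everywhere, for some $\varepsilon>0$.

*Step 3: integration by parts.* The vector field $\zeta(z)=z-P(T^{-1}(z))$ is Lipschitz, so
$$\int\langle z+\nabla V(z),\zeta(z)\rangle\,d\nu=\int\mathrm{div}\,\zeta\,d\nu.$$
Since $V$ is convex and vanishes on $K_x$,
$$\langle\nabla V(z),\zeta(z)\rangle\ge V(z)-V\big(P(T^{-1}(z))\big)\ge0.$$
Substitute $z=T(G)$. The chain rule holds almost everywhere because $T$ is bi-Lipschitz. With $T,P,J,\Lambda$ evaluated at $G$, we obtain
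$$\mathbb E\langle T,T-P\rangle\le\mathbb E\,\mathrm{tr}(I-\Lambda J^{-1}).$$
Gaussian integration by parts also gives $\mathbb E\langle G,T-P\rangle=\mathbb E\,\mathrm{tr}(J-\Lambda)$. Subtract this identity, and use $J^{-1}\succeq2I-J$ and (13):
$$\begin{aligned}\mathbb E\langle T-G,T-P\rangle&\le\mathbb E\,\mathrm{tr}(I-J+\Lambda-\Lambda J^{-1})\\&\le\mathbb E\,\mathrm{tr}\big((I-\Lambda)(I-J)\big)\\&\le\mathbb E\,\mathrm{tr}(I-\Lambda)=\delta.\end{aligned}$$

*Step 4: conclusion.* Put $\Delta=(\mathbb E\|T-G\|^2)^{1/2}$. Write $T-P=(T-G)-(P-G)$. The last inequality and (14) give
$$\Delta\big(\Delta-d-\sqrt\delta\big)\le\delta.$$
Since $c_0(c_0-1)=1$, this forces $\Delta\le d+c_0\sqrt\delta$. The mean of $\nu$ equals $\mathbb E(T-G)$, so its norm is at most $\Delta$. Letting $\ell\to\infty$ completes the proof. $\square$

On the whole orthant $x\le0$, Theorems 5.1.2 and 5.2.1 place $\|g(x)\|_\Sigma$ between $\max\{d(x),\sqrt{\delta/2}\}$ and 3.3 times this quantity.

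### 5.3 The Euclidean norm of the gradient

We return to inequality (1). Put $a=\min(\chi_m,c_0\sqrt\delta)$.

**Theorem 5.3.1.** *For all $\Sigma$ and $x$,*
$$\|g(x)\|\le\frac{\|x^-\|}\kappa+\frac a{\sqrt\kappa}.\tag{15}$$
*The slope is optimal for every $\Sigma$, in the sense that*
$$\limsup_{\|x\|\to\infty}\frac{\|g(x)\|}{\|x\|}=\frac1\kappa.$$
*Hence (6) holds, and $C^*(\Sigma)=1/\kappa$ whenever $\kappa a^2\le1$. For every $m$ and $\kappa_0>0$,*
$$\sup\{C^*(\Sigma):\kappa=\kappa_0\}=\max\Big\{\frac1{\kappa_0},\frac{\chi_m}{\sqrt{\kappa_0}}\Big\}.\tag{16}$$

**Proof of Theorem 5.3.1.** Since $g\ge0$, we have $\sqrt\kappa\,\|g\|\le\|g\|_\Sigma$. By (2) and Lemma 4.1.1, $\|g\|_\Sigma\le d+a$. Together with (5), this proves (15).

Let $v$ attain the minimum defining $\kappa$. The function $u\mapsto u\Sigma u^T-\kappa\|u\|^2$ is nonnegative on $\{u\ge0\}$ and vanishes at $v$. Hence
$$v\Sigma-\kappa v\ge0,\qquad\langle v,v\Sigma-\kappa v\rangle=0.$$
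By (3), $\lambda(-tv)=tv/\kappa$ for $t>0$. By Lemma 5.1.1, $g-\lambda$ is bounded. Thus $\|g(-tv)\|/t\to1/\kappa$, which proves the optimality of the slope and (6).

Finally, (12) with $s=0$ gives $C^*(\Sigma_L)\ge\|g(0)\|\to\chi_m/\sqrt{\kappa_0}$. Combined with (6), this proves (16). $\square$

### 5.4 Approximation of the gradient

The norms $\|g\|_\Sigma$ and $\|\lambda\|_\Sigma$ differ by at most $c_0\sqrt\delta$. The next result shows that the vectors themselves admit no such dimension-free estimate, whatever the covariance matrix. Its upper bound is the known estimate recalled in Lemma 5.1.1.

**Theorem 5.4.1.** *For every $\Sigma$,*
$$\frac{\sqrt m}8\le\sup_x\|g(x)-\lambda(x)\|_\Sigma\le\chi_m\le\sqrt m.$$

**Proof of Theorem 5.4.1.** Let $v_1,\dots,v_m$ be the rows of $\Sigma^{-1/2}$. Some sign pattern of $(\langle G,v_i\rangle)_{i\le m}$ has probability at least $2^{-m}$, and so does the opposite pattern. Hence there is a set $S$ of $n\ge m/2$ indices such that
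$$\omega=\mathbb P\big(\langle G,v_i\rangle\le0\text{ for all }i\in S\big)\ge2^{-m}.$$

Let $\mathcal L$ and $C$ be the linear space and the convex cone generated by $\{v_i:i\in S\}$. Let $G_{\mathcal L}$ be the projection of $G$ onto $\mathcal L$, and put $b_C=\mathbb E(G_{\mathcal L}\mid G_{\mathcal L}\in C)$. Conditioning on a cone does not change the law of $\|G_{\mathcal L}\|$. Lemma 4.1.2, applied in $\mathcal L$, therefore gives
$$2\|b_C\|^2\ge\mathbb E\,\mathrm{dist}(G_{\mathcal L},C)^2.$$

The set
$$D=\{y\in\mathcal L:\|y\|\le1,\ \langle y,v_i\rangle\le0\text{ for }i\in S\}$$
occupies the fraction $\omega$ of the unit ball of $\mathcal L$. For $y\in D$ and $z\in C$, we have $\langle w,y\rangle\le\langle w-z,y\rangle\le\|w-z\|$. Thus $\mathrm{dist}(w,C)\ge\max_{y\in D}\langle w,y\rangle\ge0$. Polar coordinates, Jensen's inequality and Urysohn's inequality yield
$$2\|b_C\|^2\ge n\,\omega^{2/n}\ge\frac m2\cdot2^{-4}.$$
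So $\|b_C\|\ge\sqrt m/8$.

Now let $\lambda_i=0$ for $i\in S$ and $\lambda_j=t$ for $j\notin S$, and take $x=-\lambda\Sigma$. By (9),
$$\|g-\lambda\|_\Sigma=\Big\|\sum_{i=1}^m(\mathbb EY_i)v_i\Big\|.$$
Substitute $y_j=w_j/t$ for $j\notin S$. As $t\to\infty$, the unnormalized density tends to
$$\exp\Big(-\sum_{j\notin S}w_j-\frac12\Big\|\sum_{i\in S}y_iv_i\Big\|^2\Big).$$
It is dominated by $\exp(-\sum_{j\notin S}w_j-\varepsilon\sum_{i\in S}y_i^2)$, where $\varepsilon>0$ depends only on $\Sigma$. Hence $\mathbb EY_j\to0$ for $j\notin S$, and $\sum_{i\in S}(\mathbb EY_i)v_i\to b_C$. Therefore $\|g-\lambda\|_\Sigma\to\|b_C\|$. $\square$

### 5.5 Derivatives with respect to the covariance matrix

Dolgikh and Potanin (2026a, Lemma 6.2.2) state a quadratic bound on these derivatives with an unspecified constant. Lemma 5.1.1 gives the exact envelope.

**Theorem 5.5.1.** *For all $\Sigma$ and $x$,*
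$$-\Sigma^{-1}\preceq2\,\nabla_\Sigma\ln F(x)\preceq\big(d\,H_m(d)+m-1\big)\Sigma^{-1}.$$
*The factor on the right is the smallest possible for every $m$ and every value of $d$.*

**Proof of Theorem 5.5.1.** By Lemmas 5.1.1 and 4.1.1,
$$0\preceq\mathbb E(Z^TZ)\preceq\mathbb E\|Z\|^2\,I\preceq\big(dH_m(d)+m\big)I.$$
The inequalities follow from (8). In example (11), $\langle Z,e\rangle=-(s+\tau(Y))$. Hence $\mathbb E\langle Z,e\rangle^2\to sH_m(s)+m$ as $L\to\infty$, which proves sharpness. $\square$

### 5.6 Higher derivatives

Finally, we bound all derivatives of order at least two. As in the univariate work of Pinelis (2015), the argument passes to the complex plane. For a vector $u$ and a symmetric matrix $A$, define the norm
$$N(u,A)=\|u+g(x)A\|_{\Sigma^{-1}}+\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F.$$

**Theorem 5.6.1.** *For all $m$, $\Sigma$, $x$, $u$, $A$ and $k\ge2$,*
$$\left|\frac{d^k}{dt^k}\ln F(x+tu;\Sigma+tA)\Big|_{t=0}\right|\le k!\,\big(5N(u,A)\big)^k.$$

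**Proof of Theorem 5.6.1.** Put
$$B=\Sigma^{-1/2}A\Sigma^{-1/2},\qquad\tilde u=u\Sigma^{-1/2},\qquad v=\tilde u-bB=(u+gA)\Sigma^{-1/2}.$$
By homogeneity, assume that $\|B\|_F=\alpha$ and $\|v\|=1-\alpha$ with $\alpha\in[0,1]$. Let $\beta_1,\dots,\beta_m$ be the eigenvalues of $B$. Write $M=(I+tB)^{-1}$, $W=Z-b$ and $\Omega=\mathrm{Cov}(Z)\preceq I$.

For real $|t|<1$,
$$\frac{F(x+tu;\Sigma+tA)}{F(x;\Sigma)}=\det(I+tB)^{-1/2}\,\mathbb E\exp\Big(\tfrac12\|Z\|^2-\tfrac12(Z+t\tilde u)M(Z+t\tilde u)^T\Big).$$
Substitute $Z+t\tilde u=b(I+tB)+W+tv$ and use $I-M=tBM$. The right side becomes $e^{ct+r(t)}\,\mathbb Ee^{\xi}$, where $c$ does not depend on $t$ and
$$\xi=\tfrac t2\big(WBMW^T-\mathrm{tr}(BM\Omega)\big)-t\,vMW^T,$$
$$r(t)=\tfrac12\sum_i\big(t\beta_i-\ln(1+t\beta_i)\big)-\tfrac{t^2}2\mathrm{tr}(B^2M\Omega)-\tfrac{t^2}2vMv^T.$$
Note that $\mathbb E\xi=0$. Both $r(t)$ and $\mathbb Ee^\xi$ extend holomorphically to $|t|<1$, because the eigenvalues of $M$ have positive real parts there.

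Let $t$ be complex with $|t|\le1/5$. The operator norm of $tM$ is at most $1/4$, and
$$|r(t)|\le\frac{\alpha^2}{80}+\frac{\alpha^2}{40}+\frac{(1-\alpha)^2}{40}<\frac1{20}.$$

Let $\xi_1,\xi_2$ be the real and imaginary parts of $\xi$. The gradient of $\xi$ with respect to $W$ is $t(WB-v)M$. Hence the gradient of each $\xi_j$ has norm at most $(\|WB\|+\|v\|)/4$.

By Caffarelli's theorem, $Z$ is a 1-Lipschitz image of $G$. Pisier's inequality, followed by Hargé's inequality, gives
$$\mathbb E\cosh(\sqrt2\,\xi_j)\le\mathbb Ee^{q(\|WB\|+\|v\|)^2}\le\mathbb Ee^{q(\|GB\|+\|v\|)^2},\qquad q=\frac{\pi^2}{64}.$$
In an eigenbasis of $B$, the Cauchy–Schwarz inequality gives
$$(\|GB\|+\|v\|)^2\le\sum_i\frac{\beta_i^2}\alpha G_i^2+(1-\alpha),$$
where the sum is omitted if $\alpha=0$. The right side is a convex combination of $G_1^2,\dots,G_m^2$ and $1$. By convexity of the exponential,
$$\mathbb E\cosh(\sqrt2\,\xi_j)\le\max\{(1-2q)^{-1/2},e^q\}<\frac54.$$

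Since $y\mapsto\cosh\sqrt y$ is convex,
$$|e^\xi-1-\xi|\le2(\cosh|\xi|-1)\le\cosh(\sqrt2\,\xi_1)+\cosh(\sqrt2\,\xi_2)-2.$$
Taking expectations gives $|\mathbb Ee^\xi-1|<1/2$. Therefore $r(t)+\ln\mathbb Ee^\xi$ is holomorphic in a neighbourhood of the disc $|t|\le1/5$. On this disc its modulus is at most $1/20+\ln2<1$. Cauchy's estimate proves the theorem, since the term $ct$ does not affect derivatives of order $k\ge2$. $\square$

In the next statement, $\Sigma_{12}$ and $\Sigma_{21}$ vary together, and likewise for the other covariances. The growth orders for $i+j=2$ are those of Dolgikh and Potanin (2026b).

**Theorem 5.6.2.** *Let $i+j\ge2$. Every partial derivative of $\ln F$ of order $i$ in $x$ and order $j$ in $\Sigma$ is bounded in absolute value by a constant times $(1+\|x^-\|)^j$, uniformly on compact sets of positive definite matrices. For every $m\ge2$ and every $\Sigma$, the exponent $j$ cannot be lowered.*

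**Proof of Theorem 5.6.2.** For a coordinate direction in $x$, the norm $N$ does not depend on $x$. For a coordinate direction in $\Sigma$, it is $O(1+\|x^-\|)$ by (15). Both estimates are locally uniform in $\Sigma$. By polarization, Theorem 5.6.1 bounds the mixed derivative in directions $h_1,\dots,h_k$ by $(5k)^k\prod_lN(h_l)$. This proves the upper bound.

For sharpness, let $e_1,e_2$ be the first two coordinate vectors, and put $A=e_1^Te_2+e_2^Te_1$. For fixed $z$ and large $t$, set
$$x(t)=-te_1\Sigma+(0,z,t,\dots,t).$$
Both $\|x(t)\|$ and $\|x(t)^-\|$ are of order $t$. On $[-1,1]^2$, define
$$f_t(\alpha,\beta)=\ln F\big(x(t)+\alpha e_2;\ \Sigma+\beta A/t\big)-\ln\mathbb P(X_1\le-t\Sigma_{11}).$$

Under the perturbed covariance matrix, let $\varepsilon_l$ be the residual from the regression of $X_l$ on $X_1$. These residuals are independent of $X_1$ and have bounded variances. Also, $\mathrm{Var}(\varepsilon_2)\to\sigma^2=\Sigma_{22}-\Sigma_{12}^2/\Sigma_{11}$.

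Given $X_1\le-t\Sigma_{11}$, the variable $X_1+t\Sigma_{11}$ tends to zero in probability. The remaining constraints become $\varepsilon_2\le z+\alpha+\beta+o_P(1)$ and $\varepsilon_l\le t+o_P(1)$ for $l\ge3$. Hence
$$f_t(\alpha,\beta)\longrightarrow\ln\Phi\big((z+\alpha+\beta)/\sigma\big).$$

By the upper bound already proved, the derivatives of $f_t$ of each order at least two are bounded uniformly for large $t$. Pointwise convergence then bounds its values and first derivatives as well. By the Arzelà–Ascoli theorem, all derivatives converge. In particular,
$$t^{-j}\,\frac{\partial^{i+j}\ln F}{\partial x_2^i\,\partial\Sigma_{12}^j}(x(t);\Sigma)\longrightarrow\sigma^{-(i+j)}(\ln\Phi)^{(i+j)}(z/\sigma).$$
The limit is nonzero for some $z$, because $\ln\Phi$ is not a polynomial. $\square$

## 6 Conclusion

We have determined the largest possible Mahalanobis norm of the multivariate inverse Mills ratio for each dimension and each distance to the truncation region. For an individual covariance matrix, its largest excess over that distance is of exact order $\sqrt\delta$. In the Euclidean inequality (1), the optimal slope is $1/\kappa$ and the optimal worst-case constant is given by (16). When $\kappa a^2>1$, the individual constant $C^*(\Sigma)$ is only bracketed by (6). We do not claim that the numerical constants in Theorems 5.2.1, 5.4.1 and 5.6.1 are optimal.

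The proofs of the inequalities in Theorems 5.1.2, 5.5.1 and 5.6.1 use only the convexity of $K_x$. They therefore also cover probabilities of rectangles with nonempty interior, with $g$ taken as the gradient under a common shift of the lower and upper limits and $d$ as the Mahalanobis distance to the rectangle.
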